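# Actor-Critic Rounds under Sample-Path Coverage: Horizon-Free Rates and Lower Bounds with Black-Box Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel agents make policy evaluation more accurate, but evaluation and improvement still alternate in sequence. We study how many such rounds are needed in a finite partially observable Markov decision process (POMDP) with returns in $[0,1]$. In our model, a method accesses observations only through its critics, and it may request any number of exact critics per round.

Suppose an optimal policy has trajectory KL divergence at most $D\ge1$ from the initial policy. We prove that the minimax error after $R\ge2$ rounds, over all horizons, is $\Theta(\min\{1,D/(R\log R)\})$. At any fixed accuracy below $1/e$, initial sample-path coverage $\kappa$ requires $\Theta(\log\kappa/\log\log\kappa)$ rounds in the worst case. The optimal method is not claimed to be efficient.

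We also give a simple method with one KL-regularized critic per round. It reaches accuracy $\epsilon$ in $O(\log(\kappa/\epsilon)\log(1/\epsilon))$ rounds at every horizon. If its critics are linear in known, well-conditioned features, it also has linear speedup in the number of agents.

**Keywords:** partial observability, actor-critic methods, round complexity, lower bounds

## 1 Introduction

Distributed reinforcement learning commonly repeats two steps: agents evaluate the current policy together, and a server improves it. More agents reduce the statistical error of each evaluation. Once that error is small, the number of repetitions limits the speedup.

Zhang, Salgia and Chi [1] analyze this loop for POMDPs with history-dependent policies. Their statistical terms decrease with the number of agents $M$. Their initialization term, $HW\sqrt{\beta D_{\rm step}/R}$, does not. Here $H$ is the horizon, $D_{\rm step}$ bounds a per-step KL divergence, and $W,\beta$ are regularity constants. They interpret its horizon dependence as a cost of history dependence. Their analysis also requires *sample-path coverage*: the iterates must cover the law of the optimal policy's entire trajectory.

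We ask how far the dependence on $R$ and $H$ can be improved. To isolate it, we allow accurate critics and do not restrict the policy to a parametric class. Coverage by the *initial* policy then removes the horizon altogether, and the logarithm of the coverage coefficient takes its place.

### 1.1 Contributions

All results concern finite POMDPs with returns in $[0,1]$ and the black-box critics of Definition 1.

- *Algorithms:* Annealed soft policy iteration has error at most $(2D+1)/R$, and needs polylogarithmically many rounds under initial sample-path coverage. A method with unrestricted exact critics has error $O((1+D)/(R\log R))$.
- *Complexity:* The latter rate is optimal for $D\ge1$, up to the trivial bound of one. With two actions and a uniform initial policy, any fixed accuracy below $1/e$ takes $\Theta(H/\log H)$ rounds in the worst case.
- *Technique:* We prove a horizon-free improvement inequality for soft policy iteration. We also show how to imitate an arbitrary policy using only a few nested predictions of the future.

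### 1.2 Related Work

**Policy optimization.** Standard iteration bounds for natural policy gradient (NPG) [2] and regularized policy iteration [3, 5] grow with the effective horizon. Johnson et al. [4] show that the discount-factor rate is optimal within policy mirror descent. Annealing the regularizer appears in [6], and local quadratic convergence of soft policy iteration appears in [3]. Our first algorithm uses these known updates; its horizon-free analysis is the contribution. Recent minimax results for NPG [10] count transition samples.

| Method | Rounds for accuracy $\epsilon$ | Critic | Horizon-free |
|---|---|---|---|
| DPAC [1], initialization term | $O(H^2W^2\beta D_{\rm step}/\epsilon^2)$ | ordinary | ✗ |
| Tabular NPG [2] | $O(H/\epsilon)$ | ordinary | ✗ |
| Policy mirror descent [4] | $O(H\log(1/\epsilon))$ | ordinary | ✗ |
| Algorithm 1 | $O(\log(\kappa/\epsilon)\log(1/\epsilon))$ | regularized | ✓ |
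| Algorithm 2 and lower bound | $\Theta\big(\frac{D/\epsilon}{\log(D/\epsilon)}\big)$ | unrestricted | ✓ |

Table 1: Round complexity for $\epsilon\le1/4$ and $D\ge1$. For discounted results, $H=1/(1-\gamma)$ and returns are normalized. The last two rows depend on the initial policy's coverage.

**Communication and deployment.** Salgia and Chi [7] lower-bound the communication of intermittent federated Q-learning. The phase lower bounds of [8, 9] arise from exploration with limited samples. Our lower bounds hold even with exact evaluation at every history.

**Nested predictions.** Our hierarchy of labels is a controlled version of the adapted distributions of Hoover and Keisler [11]. The closest horizon-free result we know is by Goldberg and Chen [12], who approximate optimal stopping values within $O(1/k)$ using conditional expectations nested to depth $k$. For deterministic dynamics, one distributional critic already yields the optimal KL-regularized policy [13]. We treat general stochastic dynamics. The proofs borrow the exponential transform used for quadratic backward equations [14] and the entropy-increment idea [15].

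## 2 Problem Formulation

**The POMDP Model.** States, actions and observations are finite. The history $Z_h$ lists the observations and actions up to the $h$-th observation. The root $z_0$ is fixed. Rewards $g_0,\dots,g_{H-1}$ are nonnegative functions of the latent transitions, include any discounting, and satisfy $G=\sum_hg_h\le1$. The terminal history $Z_H$ also records the realized rewards.

The law of the next history $Z'$ given $(z,a)$ does not depend on the policy. We write $(Pf)(z,a)=\mathbb E[f(Z')\mid z,a]$. The initial policy $\pi_0$ gives every action positive probability. For $z$ at step $h$, define

$$
\mathsf V^\pi(z)=\mathbb E^\pi\Big[\sum_{t\ge h}g_t\,\Big|\,z\Big],\qquad
\mathsf K^\pi(z)=\mathbb E^\pi\Big[\sum_{t\ge h}k^\pi(Z_t)\,\Big|\,z\Big],
$$

where $k^\pi(z)=D_{KL}(\pi(\cdot|z)\|\pi_0(\cdot|z))$ and sums end at $H-1$. We omit the argument at the root.

**Distributed Optimization.** Unlimited parallel evaluation is modeled as follows.

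**Definition 1** ($R$-round method). Every history carries an annotation. Initially this is $\pi_0(\cdot|z)$ at a nonterminal history and the reward sequence at a terminal one. The *annotated history* lists the annotations of all prefixes, interleaved with the actions.

In each round, the server chooses any family of pairs $(\pi,F)$. The policy $\pi$ is a function of the annotated history, and $F$ is a real function of the annotated trajectory. For each pair, the *critic* $(\mathbb E^\pi[F\mid z,a])_a$ is appended to the annotation of every nonterminal $z$.

The server may randomize and read the root's annotation. After $R$ rounds it outputs a policy that is a function of the annotated history.

**Remark 1** (Scope). This class contains policy iteration, policy mirror descent, momentum variants and distributional critics. It contains the method of [1] with tabular softmax policies and exact subroutines. It excludes methods that use raw observations in other ways, such as pooling trajectories to fit a transition model. Our lower bounds do not apply to those methods.

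## 3 Algorithm Design

### 3.1 Policy Evaluation

**Regularized critics.** For $\lambda\ge0$, let

$$
\mathsf W_\lambda^\pi=\lambda\mathsf V^\pi-\mathsf K^\pi,\qquad
\mathsf Q_\lambda^\pi(z,a)=\lambda\,\mathbb E[g_h\mid z,a]+(P\mathsf W_\lambda^\pi)(z,a).
$$

Thus $\mathsf Q_\lambda^\pi$ is the conditional mean of

$$
\lambda\sum_{t\ge h}g_t-\sum_{t>h}k^\pi(Z_t).\tag{1}
$$

**Distributional critics.** Let $y_0(z)$ be the initial annotation. The *label* $y_r(z)$ consists of $y_{r-1}(z)$ and, for each action $a$, the conditional law under $\pi_0$ of

$$
\big(y_{r-1}(Z_{h+1}),A_{h+1},\dots,y_{r-1}(Z_H)\big)\quad\text{given }(z,a).
$$

Terminal labels never change. The *rank-$r$ view* of a history is

$$
x_r(z_h)=\big(y_r(z_0),a_0,\dots,a_{h-1},y_r(z_h)\big).
$$

A *rank-$r$ policy* depends only on this view and on private randomness.

### 3.2 Policy Improvement

**Algorithm 1: Annealed soft policy iteration.** The input is $B\in(0,\infty]$. Set $\lambda_0=0$. For $r=1,\dots,R$:

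1. Set $\lambda_r=\lambda_{r-1}+\max\{1/2,\ \lambda_{r-1}/(2B+1)\}$.
2. Obtain an estimate $\widehat{\mathsf Q}_r$ of $\mathsf Q_{\lambda_r}^{\pi_{r-1}}$.
3. Set $\pi_r(a|z)\propto\pi_0(a|z)\exp\widehat{\mathsf Q}_r(z,a)$.

Return $\pi_R$.

**Algorithm 2: Iterated distributional evaluation.** In round $r$, compute the labels $y_r$ by requesting critics for all indicator targets. After round $R$, use the root's label to select and return the best rank-$(R-1)$ policy.

## 4 Main Results with Discussion

**Definition 2** (Initial coverage). A comparator $\pi^\star$ has

- *KL cost $D$* if $\mathsf K^{\pi^\star}(z_0)\le D$;
- *remaining cost $B$* if $\mathsf K^{\pi^\star}(z)\le B$ at every history it reaches;
- *sample-path coverage $\kappa$* if $\mathbb E^{\pi^\star}[d\mathbb P^{\pi^\star}/d\mathbb P^{\pi_0}]\le\kappa$.

The last condition is Definition 9 of [1], imposed only on the initial policy. By Jensen's inequality it implies KL cost $\ln\kappa$. The upper bounds do not require $\pi^\star$ to be optimal.

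### 4.1 One Critic per Round

**Theorem 1** (Convergence of Algorithm 1). *Suppose every critic estimate has sup-norm error at most $1/(16H)$.*

*(a) If $\pi^\star$ has KL cost $D$ and the input is $B=\infty$, then*
$$\mathsf V^{\pi^\star}-\mathsf V^{\pi_R}\le(2D+1)/R.$$

*(b) If $\pi^\star$ has remaining cost equal to the input $B$, then*
$$\mathsf V^{\pi^\star}-\mathsf V^{\pi_R}\le e^{1-R/(2B+2)}.$$

*(c) Let $\pi^\star$ have sample-path coverage $\kappa$, and let $\epsilon\in(0,1)$. With $B=\ln(4\kappa/\epsilon^2)$ and $R=\lceil(2B+2)\ln(2e/\epsilon)\rceil$, the error is at most $\epsilon$.*

**Corollary 1** (Linear speedup). *In the setting of Theorem 1(c), suppose known features $\phi_h(z,a)\in\mathbb R^d$ satisfy $\|\phi_h\|_2\le1$ and $\mathbb E^{\pi_0}[\phi_h\phi_h^\top]\succeq\mu_\phi I$ at every step. Suppose also that $\mathsf Q^\pi_\lambda$ is linear in $\phi_h$ for every $\lambda$ and every policy $\pi\propto\pi_0e^{\langle\phi_h,w_h\rangle}$.*

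*Then $M$ agents achieve error $\epsilon$ with probability $1-\delta$ in the same $R$ rounds. Each agent sends $O(Hd^2)$ real numbers per round and samples*

$$
\widetilde O\Big(1+\frac{H^3}{\mu_\phi^2M\epsilon^2}\Big)
$$

*trajectories. The notation hides polylogarithmic factors in $\kappa,H,d,1/\epsilon,1/\delta$.*

**Remark 2** (Interpretation). The sample bound in [1] scales as $\kappa^2/(M\epsilon^4)$, with coverage averaged along the run. Corollary 1 scales as $1/(M\epsilon^2)$ and is polylogarithmic in the initial coverage. Its assumptions differ: it needs linearity of the *regularized* critics and conditioning at each step.

### 4.2 The Optimal Rate

**Theorem 2** (Convergence of Algorithm 2). *There is a universal constant $C$ with the following property. If $\pi^\star$ has KL cost $D$, then after $R\ge2$ rounds of exact critics Algorithm 2 has error at most $C(1+D)/(R\ln R)$.*

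**Theorem 3** (Lower bounds). *For every $R\ge1$ and each row below, there is a POMDP with two actions, uniform $\pi_0$, and an optimal policy satisfying the condition. Every $R$-round method has at least the stated error on it.*

| | Condition | Error |
|---|---|---|
| (a) | KL cost $D>0$ | $e^{-1}\min\{1,\ D/((R+1)\ln(2R+4))\}$ |
| (b) | Remaining cost $B\ge3$ | $\exp(-6(R+1)\ln B/B)$ |
| (c) | Sample-path coverage $2$ | $4^{-(R+1)}$ |
| (d) | Sample-path coverage $(2R+4)^{R+1}$, with any horizon $H\ge1+(R+1)\lceil\log_2(R+2)\rceil$ | $1/e$ |

Together, Theorems 2 and 3 give the following.

**Corollary 2** (Minimax complexity). *Consider the methods of Definition 1, with coverage conditions imposed on an optimal policy.*

1. *For KL cost $D\ge1$ and $R\ge2$, the minimax error over all horizons is $\Theta(\min\{1,D/(R\ln R)\})$.*
2. *For fixed $\epsilon<1/e$ and sample-path coverage $\kappa\to\infty$, the minimax number of rounds is $\Theta_\epsilon(\ln\kappa/\ln\ln\kappa)$.*
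3. *For fixed $\epsilon<1/e$, two actions and uniform $\pi_0$, the minimax number of rounds is $\Theta_\epsilon(H/\ln H)$ as $H\to\infty$.*

The third statement uses the fact that every policy then has KL cost $H\ln2$.

**Remark 3** (The role of history). The upper bounds allow arbitrary partial observability, while the hard instances are fully observed. At a given KL cost, history dependence therefore does not worsen the minimax rate in this model.

**Remark 4** (What is not tight). Under remaining cost $B\ge3$, the exponents in Theorems 1(b) and 3(b) differ by a factor $O(\ln B)$. For fixed $\kappa\ge2$, we only place the round complexity between $\Omega(\log(1/\epsilon))$ and $O(\log^2(1/\epsilon))$.

## 5 Proof Outline

### 5.1 Regularized Critics

For a comparator $c$, let $\Delta(\pi,\lambda)$ be the maximum of $\mathsf W_\lambda^c-\mathsf W_\lambda^\pi$ over histories reached by $c$, including terminal histories.

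**Lemma 1** (One improvement step). *Let $\pi^+\propto\pi_0e^{\widehat{\mathsf Q}}$ with $\|\widehat{\mathsf Q}-\mathsf Q^\pi_\lambda\|_\infty\le\zeta$. If $\Delta(\pi,\lambda)\le\theta$, then*

$$
\Delta(\pi^+,\lambda)\le\theta-1+e^{-\theta}+2H\zeta.
$$

*Moreover, $\mathsf W_\lambda^{\pi^+}\ge\mathsf W_\lambda^\pi-2H\zeta$ at every history.*

The schedule in Algorithm 1 raises this gap by no more than one improvement step removes. Appendix B gives the details.

### 5.2 Unrestricted Critics

**Lemma 2** (Rounds and ranks). *Given its random seed, every $R$-round method outputs a rank-$R$ policy. Algorithm 2 is an $R$-round method.*

**Lemma 3** (Imitation at low rank). *Fix $\tau>0$. Define $\theta_0=1$ and*

$$
\theta_j=\theta_{j-1}-\min_{N\ge0}\Big\{\tau N+\tfrac18\theta_{j-1}e^{-2N}\Big\}.\tag{2}
$$

*For every policy $c$, some rank-$3j$ policy has value at least $\mathsf V^c-\tau\mathsf K^c-\theta_j$.*

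The two terms in (2) reflect two possibilities. Lowering the rank may reduce the comparator's apparent KL cost substantially. Otherwise, an imitator reproduces a noticeable fraction of its trajectories, and we recurse on the remainder. Appendix C proves this, and Appendix D constructs instances on which all low-rank policies fail.

## 6 Conclusion and Future Work

With exact black-box critics and bounded returns, the initial trajectory KL divergence determines the minimax rate, independently of the horizon. Annealed soft policy iteration comes within one logarithm of that rate. The exact dependence on $\epsilon$ under sample-path coverage remains open. So does the question of whether Theorem 1 can be matched using only unregularized Q-functions.

## A Preliminaries

### A.1 Proof of Lemma 2

Suppose the annotations after round $r-1$ are functions of rank-$(r-1)$ views. A new critic equals

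$$
\mathbb E^{\pi_0}\Big[F\prod_{t>h}\frac{\pi(A_t|Z_t)}{\pi_0(A_t|Z_t)}\,\Big|\,z,a\Big].
$$

The integrand is a function of $x_{r-1}(Z_H)$, whose conditional law is determined by $(x_r(z),a)$. This proves the first statement by induction.

Conversely, indicator targets recover the laws that define $y_r$. The label $y_R(z_0)$ determines the law of $x_{R-1}(Z_H)$ under $\pi_0$. The same importance weighting then gives the value of every rank-$(R-1)$ policy. □

### A.2 Flows of Views

The rank-$r$ views of a given POMDP form a finite tree. Each view has a *reduction* to every lower rank. For $r\ge1$, a view $x=x_r(z)$ and an action $a$ determine the law of $x_{r-1}(Z')$. We denote this law by $P(\cdot|x,a)$.

An *$r$-flow from $x$* is the law $\mu$ of a path $x=X_h,A_h,\dots,X_H$ down this tree. For $r\ge1$ we impose one condition: given $(X_t,A_t)$, the rank-$(r-1)$ reduction of $X_{t+1}$ has law $P(\cdot|X_t,A_t)$. Write $\mu(a|x)$ for the flow's action probabilities, and set

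$$
V(\mu)=\mathbb E_\mu G,\qquad
C(\mu)=\mathbb E_\mu\sum_tD_{KL}\big(\mu(\cdot|X_t)\,\|\,\pi_0(\cdot|X_t)\big).
$$

By the tower property, the reduction of an $r$-flow is an $(r-1)$-flow. Reduction preserves $V$, and it does not increase $C$ because KL divergence is convex. For the same reasons, any policy $c$ induces an $r$-flow from the root with $V=\mathsf V^c$ and $C\le\mathsf K^c$.

## B Annealed Soft Policy Iteration

### B.1 Proof of Lemma 1

Fix $z$, and write $S(p)=\langle p,\mathsf Q^\pi_\lambda(z,\cdot)\rangle-D_{KL}(p\|\pi_0)$ for an action distribution $p$. Then $S(\pi)=\mathsf W^\pi_\lambda(z)$. The form of $\pi^+$ gives

$$
S(p)\le S(\pi^+)+2\zeta-D_{KL}(p\|\pi^+).\tag{3}
$$

In particular, $\rho(z):=S(\pi^+)+2\zeta-\mathsf W^\pi_\lambda(z)\ge0$. Telescoping under $\pi^+$ yields

$$
Y(z):=\mathbb E^{\pi^+}\Big[\sum_{t\ge h}\rho(Z_t)\,\Big|\,z\Big]
=\mathsf W_\lambda^{\pi^+}(z)-\mathsf W_\lambda^\pi(z)+2(H-h)\zeta.\tag{4}
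$$

Since $Y\ge0$, the last assertion of the lemma follows.

Let $U=\mathsf W_\lambda^c-\mathsf W_\lambda^\pi$. Put $u=\max\{U,0\}$ on histories reached by $c$, and $u=0$ elsewhere. Thus $0\le u\le\theta$. Define

$$
m(z)=\ln\mathbb E^{\pi^+}[e^{u(Z')}\mid z]\in[0,\theta].
$$

At a nonterminal history reached by $c$,

$$
U(z)=S(c)-\mathsf W^\pi_\lambda(z)+\langle c,PU\rangle
\le\rho(z)+\langle c,Pu\rangle-D_{KL}(c\|\pi^+)
\le\rho(z)+m(z).
$$

The first inequality is (3). The second is the Gibbs variational formula followed by Jensen's inequality. Hence $u\le\rho+m$ at every nonterminal history.

The function $f(v)=e^{-\theta}(e^v-1)$ is increasing and $1$-Lipschitz on $[0,\theta]$. Therefore

$$
f(u(z))\le\rho(z)+f(m(z))=\rho(z)+\mathbb E^{\pi^+}[f(u(Z'))\mid z].
$$

Backward induction gives $f(u)\le Y$. By (4), at histories reached by $c$,

$$
\mathsf W^c_\lambda-\mathsf W_\lambda^{\pi^+}\le u-f(u)+2H\zeta\le\theta-f(\theta)+2H\zeta.
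$$

Finally, $f(\theta)=1-e^{-\theta}$. □

### B.2 Proof of Theorem 1

Let $c$ have remaining cost $B$, which is no restriction when $B=\infty$. We show by induction that $\Delta(\pi_r,\lambda_r)\le1/2$. Initially $\Delta(\pi_0,0)=0$.

Increasing $\lambda$ by $1/2$ increases the gap by at most $1/2$. For the other kind of step, put $s=1/(2B+1)$ and use

$$
\mathsf W^c_{(1+s)\lambda}-\mathsf W^\pi_{(1+s)\lambda}
=(1+s)(\mathsf W^c_\lambda-\mathsf W^\pi_\lambda)+s(\mathsf K^c-\mathsf K^\pi).
$$

The new gap is at most $(1+s)/2+sB=1$. In both cases Lemma 1 reduces it to at most $e^{-1}+1/8<1/2$. At the root we conclude that

$$
\mathsf V^c-\mathsf V^{\pi_R}\le\frac{\mathsf K^c+1/2}{\lambda_R}.\tag{5}
$$

**Parts (a) and (b).** For (a), substitute $\lambda_R=R/2$.

For (b), the bound is trivial if $R\le2B+2$. We have $\lambda_r\ge B+1/2$ by round $\lceil2B+1\rceil\le2B+2$. Each later round multiplies $\lambda_r$ by at least $1+s\ge e^{1/(2B+2)}$. Now apply (5).

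**Part (c).** Let $c$ follow $\pi^\star$ until the first history with $\mathsf K^{\pi^\star}(z)>B$, and follow $\pi_0$ from then on. Switching removes nonnegative terms from the KL sum, so $c$ has remaining cost $B$.

Let $L_h=\prod_{t<h}\pi^\star(A_t|Z_t)/\pi_0(A_t|Z_t)$ and $E_h=\mathbb E^{\pi^\star}[L_H\mid Z_h]$. Under $\pi^\star$, the process $E_h$ is a martingale and $1/L_h$ is a supermartingale. By Cauchy–Schwarz, $\sqrt{E_h/L_h}$ is a supermartingale with initial value at most $\sqrt\kappa$.

Jensen's inequality gives $\mathsf K^{\pi^\star}(Z_h)\le\ln(E_h/L_h)$. The maximal inequality therefore bounds the switching probability by $\sqrt\kappa\,e^{-B/2}=\epsilon/2$. Thus $\mathsf V^c\ge\mathsf V^{\pi^\star}-\epsilon/2$, and part (b) applied to $c$ finishes the proof. □

### B.3 Proof of Corollary 1

In round $r$, collect $n$ trajectories for each $h$. Each follows $\pi_0$ through action $A_h$ and $\pi_{r-1}$ afterwards. Regress the target (1) on $\phi_h$. The agents share this work and send their Gram matrices and response vectors.

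Suppose all earlier critics were accurate. The last assertion of Lemma 1, together with the monotonicity of $\mathsf W_\lambda$ in $\lambda$, gives $\mathsf W_{\lambda_i}^{\pi_i}\ge-i/8$ for $i<r$. Since $\lambda_i\ge i/2$, we get $\mathsf K^{\pi_i}\le2\lambda_i$ everywhere.

The targets are consequently bounded by $O(H\lambda_R)$. Their second moments are $O(\lambda_R^2)$, because from any starting history, with $\pi=\pi_{r-1}$,

$$
\mathbb E\Big(\sum_tk^\pi(Z_t)\Big)^2\le2\,\mathbb E\sum_tk^\pi(Z_t)\mathsf K^\pi(Z_t)\le8\lambda_R^2.
$$

Put $\iota=\ln(4dHR/\delta)$ and take $n=\lceil C'H^2\lambda_R^2\iota/\mu_\phi^2\rceil$ for a large constant $C'$. By the matrix Chernoff and Bernstein inequalities [16], with probability $1-\delta/(HR)$:

- the empirical covariance is at least $\mu_\phi I/2$;
- the average of features times centered targets has norm $O(\lambda_R\sqrt{\iota/n}+H\lambda_R\iota/n)$.

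The prediction error is then at most $1/(16H)$ at every history. A union bound completes the induction over rounds. Each agent uses $R\lceil Hn/M\rceil$ trajectories, and $\lambda_R\le(B+1)e^{R/(2B+1)}=O(B/\epsilon)$. □

## C Iterated Distributional Evaluation

### C.1 Proof of Lemma 3

We prove a stronger statement by induction on $j$.

> For every $3j$-flow $\mu$ from a view $x$, there is a rank-$3j$ policy $\pi$ such that $\mathbb E^\pi[G\mid z]\ge V(\mu)-\tau C(\mu)-\theta_j$ for every history $z$ with view $x$.

The lemma then follows from Appendix A.2. The case $j=0$ holds because $G\in[0,1]$. Terminal views are also immediate, since $\theta_j\ge0$.

For the induction step put $r=3j-2$, so that $\mu$ is an $(r+2)$-flow. Let $\mu'$ be its reduction to rank $r$. Let $c(a|x)$ be the action probabilities of $\mu'$, extended by $\pi_0$ outside its support.

Starting from $z$, let $\nu$ and $\nu_0$ be the actual laws of the rank-$r$ views under $c$ and $\pi_0$. These laws depend on $z$ only through $x_{r+1}(z)$. The construction below is therefore the same for all admissible $z$.

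**Step 1: the imitation error is paid for by a drop in cost.** We claim that

$$
N:=D_{KL}(\mu'\|\nu)\le C(\mu)-C(\mu').\tag{6}
$$

For a nonnegative function $F$ of terminal rank-$r$ views, set $m(\tilde z)=\mathbb E^{\pi_0}[F\mid\tilde z]$. This is a function of $x_{r+1}(\tilde z)$. Under $\mu$, the next rank-$(r+1)$ view has its correct conditional law. Hence

$$
m(X_t)\prod_{i=h}^{t-1}\frac{\pi_0(A_i|X_i)}{\mu(A_i|X_i)}
$$

is a $\mu$-supermartingale. Writing $L$ for the reciprocal of the full product, we obtain $\mathbb E_\mu[F/L]\le\mathbb E_{\nu_0}F$.

Indicators of null sets show that $\mu'\ll\nu_0$. Taking $F=d\mu'/d\nu_0$ and applying Jensen's inequality gives

$$
D_{KL}(\mu'\|\nu_0)\le\mathbb E_\mu\ln L=C(\mu).
$$

Since $d\nu/d\nu_0=\prod_tc(A_t|X_t)/\pi_0(A_t|X_t)$, the left side equals $N+C(\mu')$. This proves (6).

**Step 2: stop the imitator when it has excess mass.** Write $\mu'(x)$ and $\nu(x)$ for the probabilities of visiting a rank-$r$ view $x$. Let $\sigma$ be the first $t$ with $\nu(X_t)>2\mu'(X_t)$, or $\infty$ if there is none. Put $q=\nu(\sigma=\infty)$.

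Summing over the views where this first happens gives $\mu'(\sigma<\infty)\le1/2$. Data processing for the event $\{\sigma=\infty\}$ then yields $N\ge\frac12\ln(1/q)-\ln2$. Thus

$$
q\ge e^{-2N}/4.\tag{7}
$$

**Step 3: decompose the remainder into lower-rank flows.** Call a view *live* if stopping has not occurred at or before it. Define

$$
b(x)=\mu'(x)-\tfrac12\nu(x)\mathbf 1\{x\text{ is live}\}\ge0.
$$

Bars denote reduction to rank $r-1$. Let $\bar b(v)=\sum_{x:\bar x=v}b(x)$. Define source masses by $s(v)=1/2$ at the starting view and

$$
s(v)=\tfrac12\nu(\sigma<\infty,\ \bar X_\sigma=v)
$$

at all later views.

Both $\mu'$ and $\nu$ are $r$-flows with action probabilities $c$. Also, a path of $\nu$ that leaves a live view either stays live or stops at the next view. So every non-initial view $v$ satisfies

$$
\bar b(v)=s(v)+\sum_{x,a}b(x)\,c(a|x)\,P(v|x,a).\tag{8}
$$

Consider the following chain on views $v$ with $\bar b(v)>0$. Choose $x$ with $\bar x=v$, with probability $b(x)/\bar b(v)$. Then draw $a\sim c(\cdot|x)$ and draw the next view from $P(\cdot|x,a)$. By (8), the chain never leaves its domain.

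Let $\eta_v$ be its law when started from $v$. This is an $(r-1)$-flow: when $r\ge2$, the reduction of $P(\cdot|x,a)$ depends only on $(\bar x,a)$.

By (8), the superposition $\sum_vs(v)\eta_v$ has visit masses $\bar b$. Summing over terminal views gives

$$
\sum_vs(v)=1-\frac q2,\qquad
\sum_vs(v)V(\eta_v)=V(\mu)-\frac12\mathbb E_\nu[G\,\mathbf 1\{\sigma=\infty\}].\tag{9}
$$

Convexity of KL divergence and $b\le\mu'$ give

$$
\sum_vs(v)C(\eta_v)\le\sum_xb(x)D_{KL}\big(c(\cdot|x)\|\pi_0(\cdot|x)\big)\le C(\mu').\tag{10}
$$

**Step 4: assemble the policy.** Since $r-1=3(j-1)$, the induction hypothesis supplies a policy $\pi_v$ for each $\eta_v$. Toss a fair coin.

- On heads, run $\pi_v$ for the starting view.
- On tails, run $c$ until time $\sigma$. If stopping occurs, continue with $\pi_{\bar X_\sigma}$.

This policy has rank at most $3j$. Its expected return is at least

$$
\frac12\mathbb E_\nu[G\,\mathbf 1\{\sigma=\infty\}]+\sum_vs(v)\big(V(\eta_v)-\tau C(\eta_v)-\theta_{j-1}\big).
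$$

By (6), (7), (9) and (10), this is at least

$$
V(\mu)-\tau C(\mu)-\theta_{j-1}+\tau N+\tfrac18\theta_{j-1}e^{-2N}.
$$

Definition (2) completes the induction. □

### C.2 Proof of Theorem 2

Let $J=\lfloor(R-1)/3\rfloor$. By enlarging the constant, we may assume $J\ge256$. Take $\tau=8/(J\ln J)$ and write $\vartheta_j=\theta_j/\tau$. This sequence is nonnegative and nonincreasing. When $\vartheta_j\ge4$, minimizing in (2) gives

$$
\vartheta_j-\vartheta_{j+1}=\tfrac12\big(1+\ln(\vartheta_j/4)\big).
$$

While $\vartheta_j\ge4\sqrt J$, the decrement is at least $\frac14\ln J$. There are at most $J/2$ such indices. While $4\le\vartheta_j<4\sqrt J$, the decrement is at least $1/2$. There are at most $8\sqrt J\le J/2$ such indices.

Hence $\vartheta_J\le4$. By Lemmas 2 and 3, the error of Algorithm 2 is at most $8(D+4)/(J\ln J)$. □

## D Proof of Theorem 3

**Construction.** Fix $k\ge1$ and probabilities $p,q$. Put $A=2^k$ and $n=R+1$. The process passes through levels $n,\dots,1$, each lasting $k$ binary actions. At each level it is in a *lock* with key $w\in\{0,1\}^k$, in a *lottery*, or in an absorbing sink. The type and the key are observed.

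The first action is ignored. The process then enters a level-$n$ lock with a uniform key with probability $q$, and enters the sink otherwise. Extra ignored actions at the start give any longer horizon.

At the end of a level, the process moves to the sink with probability $1-p$. Otherwise:

- the agent wins a lock exactly when its $k$ actions spell the key;
- it wins a lottery with probability $1/A$, whatever it plays;
- a win leads to a lock with a fresh uniform key, and a loss leads to a lottery.

The return is $1$ if level $1$ is won, and $0$ otherwise.

**Indistinguishability.** Fix $r<i$. We make two claims.

1. The label $y_r$ is the same at all non-sink histories at a given position within level $i$.
2. Under $\pi_0$, the sequence of rank-$r$ labels and actions from the start of level $i$ onward has the same law for a lottery as for a lock with a uniform key.

Claim 1 implies Claim 2. After averaging over the key, the played word and the outcome have the same joint law in both cases. The labels within the level are constant, and the law of the later sequence depends only on the outcome.

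We prove Claim 1 by induction on $r$. It is immediate for $r=0$. For $r\ge1$, consider the conditional laws recorded in $y_r$. The rank-$(r-1)$ labels within level $i$ are constant by induction, and the remaining actions are uniform. By Claim 2 for $(r-1,i-1)$, the subsequent sequence has the same law after a win as after a loss. The recorded laws therefore do not depend on the type, the key or the actions already played.

**Error.** Since $R<n$, a rank-$R$ policy plays a word independent of the key in the first lock. It guesses incorrectly with probability $1-1/A$.

Let $d_i$ be the difference between the optimal values of a lock and a lottery at level $i$, with $d_0=1$. Then $d_i=p(1-1/A)d_{i-1}$. By Lemma 2, every $R$-round method has error at least

$$
q\,p(1-1/A)\,d_{n-1}=q\,[p(1-1/A)]^n.\tag{11}
$$

**Parameters.** An optimal policy spells each key and plays uniformly elsewhere. Its KL cost is at most $qn\ln A$, and its sample-path coverage is at most $1-q+qA^n$. For $p<1$, its remaining cost is at most $\ln A/(1-p)$.

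- For (a), take $k=\lceil\log_2(R+2)\rceil$, $p=1$ and $q=\min\{1,D/(n\ln A)\}$. Then $n+1\le A\le2R+4$, so $(1-1/A)^n\ge1/e$.
- For (b), let $A$ be the largest power of two not exceeding $B/\ln B$. Take $p=1-1/A$ and $q=1$. Then $A\ge2$ and $A\ln A\le B$. The error is at least $4^{-2n/A}\ge e^{-6n\ln B/B}$.
- For (c), take $A=2$, $p=1$ and $q=2^{-n}$.
- For (d), take $k$ as in (a), with $p=q=1$.

Substituting into (11) proves all four statements. □
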